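# Heaps, minimal cuts and entanglement growth for random local interactions at large N

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entanglement in systems of qudits with bounded, Haar-rotated local interactions, when the qudit dimension $N$ tends to infinity at fixed system size and time. First, we show that the entropy generated from a product state, in units of $\log N$, converges to the mean minimal cut of a random *heap* of interactions. We then prove that when the interactions have semicircle spectra, this entropy is at least a constant times the classical heat which diffuses out of the region, at every time $t\ge1$. The bound holds on every interaction graph and survives the addition of other bounded Haar-rotated terms. Its constant depends only on the strength and overlap of the interactions. It gives growth at least as fast as $\sqrt t$ on hypercubic lattices, up to saturation. If the semicircular interactions connect all the qudits, the entropy tends to its maximal value. Finally, for quantum satisfiability in Shearer's region, we compute the entanglement of a product state projected onto the satisfying space.

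## I. Introduction

Prepare $n$ qudits in a product state and evolve them with generic local interactions. How entangled are they at time $t$? If the interactions are redrawn at every step, the answer at large $N$ is the size of a minimal cut through the resulting circuit [2]. A time-independent Hamiltonian provides no circuit to cut. Is there nevertheless a geometry whose cuts measure its entanglement?

We answer this question in the model of Morampudi and Laumann [1],
$$H_N=\sum_{i=1}^M O_N^i,\qquad O_N^i=U^i\lambda_N^iU^{i\dagger}.\tag{1}$$
The $U^i$ are independent Haar unitaries on nonempty sets $\partial i$ of qudits. The deterministic real diagonal matrices $\lambda^i_N$ have norm at most $K$, where $K\ge2$, and their spectral distributions converge to laws $\mu_i$. We call $i$ and $j$ *dependent*, written $i\sim j$, if $\partial i\cap\partial j\ne\emptyset$. Each interaction is dependent on at most $\Delta$ interactions, itself included. Throughout, $\varphi$ is a deterministic product state and $S_A$ is the von Neumann entanglement entropy of a set $A$ of qudits.

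Heaps of bricks enter Ref. [1] as a normal form for strings of operators. But a heap $w$ is also a circuit, and so it has a minimal cut $a_A(w)$ between $A$ and $A^c$, which we call its *area*. In Sec. II we identify $e^{-\mathrm iHt}$ with a wavefunction $\psi_t$ on heaps and prove that, in probability,
$$\sigma_A(t):=\lim_{N\to\infty}\frac{S_A(e^{-\mathrm iH_Nt}\varphi)}{\log N}=\sum_w|\psi_t(w)|^2\,a_A(w).\tag{2}$$

This alone does not show that entanglement grows. The Hamiltonian removes bricks as well as adding them, and a tall heap can have a small area. We overcome the first difficulty in Sec. III and the second in Sec. IV. Our main result is
$$\sigma_A(t)\ \ge\ \frac{Q_A(t)}{258\,K\Delta}\qquad(t\ge1).\tag{3}$$
Here $Q_A(t)$ is the heat which leaves a uniformly heated region $A$ by time $t$, when it diffuses classically through those interactions whose spectrum is the standard semicircle. If these interactions connect all the qudits, we also prove that $\sigma_A(t)\to\min(|A|,|A^c|)$. In Sec. V we apply the area formula to quantum satisfiability (QSAT) in Shearer's region.

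Three lines of earlier work bear on these results.

Minimal cuts govern random circuits [2] and random tensor networks [4], even when tensors are repeated [5]. The idea that entropy averages over a superposition of geometries is familiar from holography [6], and networks with fluctuating cut sizes are treated in [7]. We use the purity calculation of [4]. In our setting the network itself is in superposition, with amplitudes determined by the Hamiltonian.

The correlators of (1) are heap free at large $N$ [1,3]. Pollock *et al.* [8] recast its energy dynamics, for $\pm1$ spectra, as hopping on a Cayley graph, which is close to our wavefunction on heaps. Chalker and Hahn [9] study energy diffusion in a related chain, and You and Gu [10] treat entanglement for a single global random matrix.

For local Hamiltonians in general, linear growth of entanglement is a rigorous upper bound [11] and is seen numerically [12]. Late-time lower bounds follow from equilibration [13]. We know of no earlier lower bound that grows as a power of $t$, uniformly in system size, for time-independent random local Hamiltonians with bounded interactions. We expect linear growth on lattices but do not prove it.

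## II. Entanglement as the area of a heap

### A. Wavefunctions on heaps

A *heap* is a word in the letters $1,\dots,M$, up to exchanges of adjacent letters which are not dependent. Its letters are *bricks*, with the top brick on the left. Unlike Ref. [1], we do not merge repeated bricks. Let $\mathcal F$ have an orthonormal basis $|w\rangle$ indexed by heaps, let $\Omega$ be the empty heap, and put
$$l_i|w\rangle=|iw\rangle,\qquad r_i|w\rangle=|wi\rangle,\qquad x_i=l_i+l_i^\dagger .$$
We use two known facts.

1. The state $\tau=\langle\Omega,\cdot\,\Omega\rangle$ is a faithful trace on the von Neumann algebra $\mathcal M$ generated by the $x_i$. The $x_i$ are heap free and have the standard semicircle law on $[-2,2]$. The map $b\mapsto b\Omega$ identifies $L^2(\mathcal M,\tau)$ with $\mathcal F$, and right multiplication by $x_i$ is $r_i+r_i^\dagger$ [14].
2. Let $X^i$ be independent GUE matrices on $\partial i$, with entries of variance $N^{-|\partial i|}$. Then $\mathbb E\operatorname{tr}p(X)\to\tau(p(x))$ for every noncommutative polynomial $p$, where $\operatorname{tr}$ is the normalized trace [1,3].

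Write a heap as a product of as few powers $i^k$ as possible. Replace each power by the monic degree $k$ orthogonal polynomial of the semicircle law, evaluated at $x_i$. The three-term recurrence shows that the resulting polynomial $e_w$ satisfies $e_w(x)\Omega=|w\rangle$. Its leading term is the monomial $x^w$, so the $e_w$ span all polynomials modulo the commutation relations.

Let $f_i$ be the nondecreasing function which carries the semicircle law to $\mu_i$. The large-$N$ objects are
$$O^i=f_i(x_i),\qquad H=\sum_iO^i,\qquad U_t=e^{-\mathrm iHt},\qquad\psi_t=U_t\Omega .$$

To compare them with finite $N$, give $X^i$ the same eigenvectors as $O^i_N$, with both spectra in increasing order. Call a bounded Borel function $h$ *admissible* if for each $\epsilon>0$ some polynomial $p$ satisfies
$$\|(h(H)-p(x))\Omega\|<\epsilon,\qquad\limsup_N\mathbb E\operatorname{tr}|h(H_N)-p(X)|^2<\epsilon^2.\tag{4}$$

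Every bounded Lipschitz function is admissible. Indeed, for a real polynomial $p_i$ in one variable, convergence of quantiles gives
$$\mathbb E\operatorname{tr}|O^i_N-p_i(X^i)|^2\to\tau(|O^i-p_i(x_i)|^2).$$
Self-adjoint operators obey $\|h(Y)-h(Y')\|_2\le\operatorname{Lip}(h)\|Y-Y'\|_2$ in the tracial $L^2$ norm. We may therefore replace the Hamiltonian by $\sum_ip_i$ with arbitrarily small error. Then approximate $h$ uniformly by a polynomial on a large interval. The event $\max_i\|X^i\|>3$ contributes nothing in the limit, since its probability vanishes and all moments of the norms stay bounded.

### B. The area formula

The *network* of a heap has one vertex for each brick and one terminal for each qudit. The wire of qudit $q$ consists of edges joining successive bricks which act on $q$, and an edge joining the highest such brick to the terminal $q$. There are no edges below the lowest bricks, since a product state enters there.

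Color the terminals in $A$ black and the others white. The area $a_A(w)$ is the least number of *cut* edges, those with differently colored ends, over all colorings of the bricks. For example, let $1,2,3$ be the bonds of a chain of four qudits, with $A$ its left half. Then $a_A(132)=1$ and $a_A(213)=2$.

Merging $ii$ into $i$ preserves the area. If the two bricks have different colors, recoloring the lower one saves $|\partial i|$ cut edges and creates at most $|\partial i|$. Also,
$$a_A(w)\le\min(|A|,|A^c|),\qquad a_A(w)\le\sum_{i\text{ meets }A\text{ and }A^c}|\partial i|\,n_i(w),\tag{5}$$
where $n_i$ counts the bricks of type $i$. For the first bound, color all bricks alike. For the second, give each brick the majority color of its qudits.

Functions on heaps act on $\mathcal F$ by multiplication. The result of this section is that $a_A$ acts as an entropy operator.

**Theorem 1.** *Let $h$ be admissible, with $F=h(H)\Omega\ne0$. The normalized state proportional to $h(H_N)\varphi$ satisfies*
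$$\frac{S_A}{\log N}\longrightarrow\frac{\langle F,a_AF\rangle}{\langle F,F\rangle}\quad\text{in probability.}$$
*For every noninteger $\theta>0$, the sum of its $\lfloor N^\theta\rfloor$ largest Schmidt weights tends in probability to $\|\mathbf 1_{a_A<\theta}F\|^2/\|F\|^2$.*

Taking $h(E)=e^{-\mathrm iEt}$ gives (2). If $\langle\Omega,F\rangle\neq0$, the second statement forces every Rényi entropy of index greater than one to be $o(\log N)$. The purity of the whole state therefore misses the area, and we estimate the purity of each heap separately.

### C. Proof of the area formula

For a many-body vector $\xi$, define
$$\|\xi\|_{(\theta)}=\max_P\|P\xi\|,\qquad\|\xi\|_4^4=\operatorname{Tr}\big[(\operatorname{Tr}_{A^c}|\xi\rangle\langle\xi|)^2\big],$$
where $P$ runs over projections of rank at most $N^\theta$ on the Hilbert space of $A$. Both are norms. We have $\|\xi\|_{(\theta)}\le\|\xi\|$ and, by Cauchy–Schwarz, $\|\xi\|_{(\theta)}\le N^{\theta/4}\|\xi\|_4$.

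*Norms.* The ensemble is invariant under conjugation by products of single-qudit unitaries, which act irreducibly. Hence $\mathbb E\|Y\varphi\|^2=\mathbb E\operatorname{tr}Y^\dagger Y$ for each operator $Y$ built covariantly from $H_N$ and $X$. For a polynomial $p$, the Hilbert–Schmidt gradient of $\|p(X)\varphi\|^2$ is bounded by a polynomial in the $\|X^i\|$. The Gaussian Poincaré inequality thus gives it variance $O(1/N)$, and
$$\|p(X)\varphi\|\to\|p(x)\Omega\|\quad\text{in probability.}\tag{6}$$

*One heap.* Let $w=i_m\cdots i_1$. The vector $e_w(X)\varphi$ is a tensor network on the network of $w$, with identity gates at some bricks. Its Schmidt rank is therefore at most $N^{a_A(w)}$. We claim that
$$\|e_w(X)\varphi\|_{(\theta)}\to0\quad\text{in probability if }\theta<a_A(w).\tag{7}$$

Let $\xi_w={:}X^{i_m}\cdots X^{i_1}{:}\,\varphi$, where the colons denote Wick ordering of the Gaussian entries. This is the orthogonal projection of $e_w(X)\varphi$ onto the Gaussian chaos of degree $m$. In the Wick expansion of $\mathbb E\|\xi_w\|^2$, written as a trace, all pairings are nonnegative. The pairing of each brick with its mirror image contributes $1$. Since $\mathbb E\|e_w(X)\varphi\|^2\to1$, Pythagoras gives
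$$\mathbb E\|e_w(X)\varphi-\xi_w\|^2\to0 .$$

Next realize $X^i=(2m)^{-1/2}\sum_{k=1}^m(Z^{i,k}+Z^{i,k\dagger})$, where the $Z^{i,k}$ are independent complex Ginibre matrices with entries of variance $N^{-|\partial i|}$. Then $\mathbb E[Z^{i,k}|X]=X^i/\sqrt{2m}$. The vector $\zeta=Z^{i_m,m}\cdots Z^{i_1,1}\varphi$ is already Wick ordered, because its factors are independent. Conditioning a Wick product on $X$ gives the Wick product of the conditioned factors [15, Ch. 4]. Thus
$$\xi_w=(2m)^{m/2}\,\mathbb E[\zeta|X].$$

We compute $\mathbb E\|\zeta\|_4^4$ as in [4]. At each brick, two replicas are paired by the identity (white) or by the swap (black). Each edge receives $N^{-2}$ from the variance of the brick below it. Its index sums give $N^2$ if its ends agree and $N$ if they differ. The product inputs give $1$. By Jensen's inequality,
$$\mathbb E\|\xi_w\|_4^4\le(2m)^{2m}\sum_{\text{colorings}}N^{-\#\text{cut edges}}\le(2m)^{2m}2^mN^{-a_A(w)}.$$
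This proves (7).

*Superpositions.* Split a polynomial $p=\sum c_we_w$ into the terms with $a_A(w)<\theta$ and the rest. Applied to $\varphi$, the first part has Schmidt rank $O(N^{\lfloor\theta\rfloor})$. For large $N$ its norm $\|\cdot\|_{(\theta)}$ is then its ordinary norm, which is given by (6). The second part is negligible by (7). Approximating by (4), we obtain
$$\|h(H_N)\varphi\|_{(\theta)}\to\|\mathbf 1_{a_A<\theta}F\|\quad\text{in probability.}$$
Taking $\theta>n$ gives the normalization, and the statement about Schmidt weights follows.

*Entropy.* Let $\pi_1\ge\pi_2\ge\cdots$ be the Schmidt weights. The bound $\pi_k\le1/k$, together with Gibbs' inequality against weights proportional to $1/k$, gives
$$0\le S_A-\sum_k\pi_k\log k\le\log(1+n\log N).$$
By bounded convergence,
$$\sum_k\pi_k\frac{\log k}{\log N}=\int_0^n\sum_{k>N^\theta}\pi_k\,d\theta\ \longrightarrow\ \int_0^n\frac{\|\mathbf 1_{a_A>\theta}F\|^2}{\|F\|^2}\,d\theta=\frac{\langle F,a_AF\rangle}{\langle F,F\rangle}.$$
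QED.

## III. Counting bricks

We now work in $\mathcal F$ and write $\langle g\rangle_t=\langle\psi_t,g\psi_t\rangle$. Fix an interaction $j$ with standard semicircle spectrum, so that $O^j=x_j$.

Let $\mathcal B$ be the von Neumann algebra generated by the $x_i$ with $i\not\sim j$, and let $\mathsf E$ be the trace-preserving conditional expectation onto it. On $\mathcal F$, $\mathsf E$ is the projection onto heaps with no brick dependent on $j$. Split the Hamiltonian as $H=H_{\mathcal B}+W_j$, where $W_j=\sum_{i\sim j}O^i$.

Call a bounded real function $g$ on heaps *$j$-local* if $g(iw)=g(w)$ whenever $i\not\sim j$. Such a function commutes with $\mathcal B$. Define
$$I_j[g](i_m\cdots i_1)=\sum_{k:\,i_k=j}g(i_{k-1}\cdots i_1).$$
This counts the bricks of type $j$, each weighted by what lies beneath it. By locality it does not depend on the word representing the heap.

The next lemma shows that bricks accumulate, even though the dynamics is reversible.

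**Lemma.** *If $g$ is $j$-local, then*
$$\int_0^t\Big|\frac{d}{ds}\langle I_j[g]\rangle_s\Big|^2ds\le2\langle I_j[g^2]\rangle_t.\tag{8}$$
*If also $g\ge0$, the curve $y_s=g^{1/2}e^{\mathrm iH_{\mathcal B}s}\psi_s$ satisfies $\|y_s\|^2=\langle g\rangle_s$, $\|\dot y_s\|=\|g^{1/2}W_j\psi_s\|$, and*
$$\int_0^t\!\!\int_0^t|\langle y_{s'},y_s\rangle|^2\,ds\,ds'\le\langle I_j[g^2]\rangle_t.\tag{9}$$

The proof uses the fact that $\psi_t$ evolves equally well by multiplication on the left or on the right.

*Evolution on the right.* Removing a brick from the top commutes with adding one at the bottom, unless it is the same brick. Thus $[l_j^\dagger,r_i]=\delta_{ij}\mathsf E$, while $[l_j^\dagger,r_i^\dagger]=0$. This is a version of Voiculescu's dual system [16]. If $H^R$ denotes right multiplication by $H$, it follows that $[l_j^\dagger,H^R]=\mathsf E$. Since $\psi_t=e^{-\mathrm iH^Rt}\Omega$ and $l_j^\dagger\Omega=0$, Duhamel's formula gives
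$$l_j^\dagger\psi_t=-\mathrm i\int_0^tG(t-s)\psi_s\,ds,\qquad G(s)=\mathsf E(U_s)\in\mathcal B .$$

*Evolution on the left.* By definition $[I_j[g],l_i]=\delta_{ij}l_jg$. So $I_j[g]$ commutes with $O^i$ for $i\ne j$, and $[H,I_j[g]]=gl_j^\dagger-l_jg$. This commutator is bounded, so the evolution preserves the domain of $I_j[g]$. We obtain
$$\frac d{dt}\langle I_j[g]\rangle_t=-2\operatorname{Im}\langle g\psi_t,l_j^\dagger\psi_t\rangle=2\operatorname{Re}\int_0^t\langle g\psi_t,G(t-s)\psi_s\rangle\,ds.\tag{10}$$
For $g=1$ the integrand is $\|G(t-s)\|_2^2$ and the middle expression is at most $2$. Hence
$$\int_0^\infty\|G(s)\|_2^2\,ds\le1.\tag{11}$$
Integrating (10) for the function $g^2$, and using $G(-s)=G(s)^\dagger$, gives
$$\langle I_j[g^2]\rangle_t=\int_0^t\!\!\int_0^t\langle g\psi_s,G(s-s')g\psi_{s'}\rangle\,ds\,ds'.\tag{12}$$

*Reflection.* The integrand of (12) has no definite sign, so we compare it with one that does. Regard $g\psi_s$ as an element of $L^2(\mathcal M)$ and set
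$$\kappa(s,s')=\mathsf E\big((g\psi_s)U_{-s'}\big)\in L^2(\mathcal B).$$
Equivalently, $\tau(b\,\kappa(s,s'))=\langle\psi_{s'},bg\psi_s\rangle$ for all $b\in\mathcal B$. Since $g$ is self-adjoint and commutes with $\mathcal B$, we have $\kappa(s',s)=\kappa(s,s')^\dagger$.

On the algebraic tensor product $\mathcal M\otimes\mathcal M$, consider the positive semidefinite form
$$\langle b\otimes c,b'\otimes c'\rangle=\tau\big(c^\dagger\mathsf E(b^\dagger b')c'\big)=\tau\big(\mathsf E(b^\dagger b')\,\mathsf E(c'c^\dagger)\big).$$
The last expression shows that the antilinear reflection $b\otimes c\mapsto c^\dagger\otimes b^\dagger$ preserves the seminorm. Cauchy–Schwarz between $\sum_kb_k\otimes c_k$ and its reflection reads
$$\Big|\sum_{k,k'}\tau\big(\mathsf E(c_kb_{k'})\,\mathsf E(c_{k'}b_k)\big)\Big|\le\sum_{k,k'}\tau\big(c_k^\dagger\,\mathsf E(b_k^\dagger b_{k'})\,c_{k'}\big).$$
By continuity this holds for $c_k\in L^2(\mathcal M)$. Take $b_k=U_{-s_k}$ and $c_k=g\psi_{s_k}$, and pass from Riemann sums to integrals. With (12), the result is
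$$\int_0^t\!\!\int_0^t\|\kappa(s,s')\|_2^2\,ds\,ds'\le\langle I_j[g^2]\rangle_t.\tag{13}$$

The integrand in (10) is the inner product of $\kappa(t,s)$ with $G(t-s)$. By (11), the square of (10) is at most $4\int_0^t\|\kappa(t,s)\|_2^2\,ds$. Integrating over time covers half of the symmetric integral (13), which proves (8).

Finally, $\langle y_{s'},y_s\rangle=\tau\big(e^{\mathrm iH_{\mathcal B}(s-s')}\kappa(s,s')\big)$ has modulus at most $\|\kappa(s,s')\|_2$, which proves (9). The formulas for $\|y_s\|$ and $\|\dot y_s\|$ hold because $g$ commutes with $H_{\mathcal B}$. QED.

## IV. Growth and saturation

Let $\mathcal C$ be a set of interactions with standard semicircle spectra. The remaining interactions have arbitrary spectra bounded by $K$, and may for instance be strong random on-site terms.

### A. Comparison with the heat equation

For $j\in\mathcal C$, let $P_j$ be the orthogonal projection of $\mathbb R^n$ onto vectors supported on $\partial j$ with zero sum. Set $P_j=0$ for $j\notin\mathcal C$, and define
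$$L=\sum_jP_j,\qquad Q_A(t)=\langle\mathbf 1_A,(1-e^{-tL})\mathbf 1_A\rangle=\sum_{q\notin A}(e^{-tL}\mathbf 1_A)_q .$$
For pair interactions, $L$ is half the graph Laplacian.

**Theorem 2.** *For every interaction graph, every such set $\mathcal C$, every region $A$ and every $t\ge1$,*
$$\sigma_A(t)\ge\frac{Q_A(t)}{258\,K\Delta}.$$

The idea is to let the bricks of a heap carry heat, by a version of the averaging process [17]. The area limits how much they can carry, while the Lemma forces them to carry a definite amount.

*Heat carried by a heap.* Define $u(w)\in\mathbb R^n$ and $\gamma_j(w)\geq 0$ by
$$u(\emptyset)=\mathbf 1_A,\qquad u(jw)=(1-\tfrac12P_j)u(w),\qquad\gamma_j=\|P_ju\| .$$
These updates commute when the supports are disjoint, so $u$ is well defined on heaps. They are doubly stochastic, so $u\in[0,1]^n$. The function $\gamma_j$ and the components of $P_ju$ are $j$-local.

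Assign to each edge on the wire of $q$ the upward flow $u_q-\mathbf 1_A(q)$, with $u$ evaluated at the height of that edge. This quantity vanishes below the lowest brick on the wire. It is conserved at every brick and has modulus at most $1$. The total flow $\sum_{q\notin A}u_q(w)$ into the white terminals must cross every cut, so it is at most $a_A(w)$.

A brick $j$ lowers $\|u\|^2$ by $\frac34\gamma_j^2$. Therefore, on every heap,
$$\tfrac34\sum_jI_j[\gamma_j^2]=|A|-\|u\|^2\le2\langle\mathbf 1_A,\mathbf 1_A-u\rangle=2\sum_{q\notin A}u_q\le2a_A .$$
Taking the expectation at time $t$,
$$D:=\sum_j\langle I_j[\gamma_j^2]\rangle_t\le\tfrac83\sigma_A(t).\tag{14}$$
We next show that $D$ controls both the currents and the gradients of the mean profile $\bar u(s)=\langle u\rangle_s$.

*Currents.* We have $u=\mathbf 1_A-\frac12\sum_jI_j[P_ju]$. Put $J_j(s)=\frac d{ds}\langle I_j[P_ju]\rangle_s$, a vector in the range of $P_j$. Applying (8) to each component gives
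$$\frac{d\bar u}{ds}=-\frac12\sum_jJ_j,\qquad\int_0^t\sum_j\|J_j\|^2ds\le2D.\tag{15}$$

*Gradients.* Take the curve $y_s$ of the Lemma for $g=\gamma_j$. Let $T$ be a time interval of length $\delta$ and put $\epsilon=\int_T\|\dot y_s\|\,ds$. For $s,s'\in T$,
$$|\langle y_{s'},y_s\rangle|\ge\|y_s\|^2-\epsilon\|y_s\|\ge\tfrac12(\|y_s\|^2-\epsilon^2).$$
Hence $\|y_s\|^4\le8|\langle y_{s'},y_s\rangle|^2+2\epsilon^4$, and $\epsilon^4\le\delta^3\int_T\|\dot y_s\|^4ds$ by Hölder's inequality. Average over $s'\in T$, integrate over $s\in T$, and sum over a partition of $[0,t]$ into such intervals. By (9),
$$\int_0^t\langle\gamma_j\rangle_s^2\,ds\le\frac8\delta\langle I_j[\gamma_j^2]\rangle_t+2\delta^4\int_0^t\|\gamma_j^{1/2}W_j\psi_s\|^4ds.\tag{16}$$

The last term can be absorbed on the left after summing over $j$. Indeed,
$$|\gamma_j(iw)-\gamma_j(w)|\le\tfrac12\gamma_i(w)=\gamma_i(iw).$$
So both $\|\gamma_j^{1/2}l_i\psi_s\|^2$ and $\|\gamma_j^{1/2}l_i^\dagger\psi_s\|^2$ are at most $\langle\gamma_i+\gamma_j\rangle_s$. For $i\in\mathcal C$ this gives
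$$\|\gamma_j^{1/2}O^i\psi_s\|\le K\langle\gamma_i+\gamma_j\rangle_s^{1/2}.$$
The same bound holds for $i\notin\mathcal C$, because then $O^i$ commutes with $\gamma_j$. Thus
$$\sum_j\|\gamma_j^{1/2}W_j\psi_s\|^4\le K^4\Delta^3\sum_j\sum_{i\sim j}\langle\gamma_i+\gamma_j\rangle_s^2\le4(K\Delta)^4\sum_j\langle\gamma_j\rangle_s^2 .$$

Choose $\delta=t/\lceil2K\Delta t\rceil$, which lies between $1/(4K\Delta)$ and $1/(2K\Delta)$. The last term of (16), summed over $j$, is then at most half of the summed left side. Since $\|P_j\bar u\|\le\langle\gamma_j\rangle_s$, we conclude that
$$\int_0^t\langle\bar u,L\bar u\rangle\,ds\le\int_0^t\sum_j\langle\gamma_j\rangle_s^2\,ds\le\frac{16}{\delta}D\le64K\Delta\,D.\tag{17}$$

*Comparison.* Put $R_s=1-e^{-(t-s)L}$. The function $\langle\bar u,R_s\bar u\rangle$ equals $Q_A(t)$ at $s=0$ and vanishes at $s=t$. The matrix $R_s$ commutes with $L$ and satisfies $0\le R_s\le1$, so
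$$-\frac d{ds}\langle\bar u,R_s\bar u\rangle=\langle\bar u,Le^{-(t-s)L}\bar u\rangle+\sum_j\langle P_jR_s\bar u,J_j\rangle\le\frac32\langle\bar u,L\bar u\rangle+\frac12\sum_j\|J_j\|^2 .$$
Integrating and using (14), (15) and (17),
$$Q_A(t)\le(96K\Delta+1)D\le258K\Delta\,\sigma_A(t).$$
QED.

For example, let $\mathcal C$ consist of the bonds of a $d$-dimensional box of even side $\ell$, and let $A$ be its left half. With $\epsilon_k=1-\cos(\pi k/\ell)$, expansion in cosine modes gives
$$Q_A(t)=\ell^{d-2}\sum_{\substack{0<k<\ell\\k\text{ odd}}}\frac{1-e^{-t\epsilon_k}}{\epsilon_k}.$$
For $1\le t\le\ell^2$, each mode with $k\le\ell/\sqrt t$ contributes at least a constant times $t$ to the sum. Since $Q_A$ is nondecreasing, there is an absolute constant $c>0$ such that
$$\sigma_A(t)\ge\frac c{K\Delta}\,\ell^{d-1}\min(\sqrt t,\ell)\qquad(t\ge1).\tag{18}$$

On a general graph connected by $\mathcal C$, with spectral gap $\epsilon_1$ for $L$, we have $Q_A(t)\ge(1-e^{-t\epsilon_1})|A||A^c|/n$. Every region thus obeys a volume law at all times $t\ge\max(1,1/\epsilon_1)$.

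### B. Saturation

The constant in this volume law eventually becomes optimal.

**Theorem 3.** *If the semicircular interactions in $\mathcal C$ connect all $n$ qudits, then $\sigma_A(t)\to\min(|A|,|A^c|)$ as $t\to\infty$, for every $A$.*

Take a closed walk through dependent interactions which visits all of $\mathcal C$. Repeat it $n$ times to form a sequence $j_1\sim j_2\sim\cdots\sim j_m$. Let $\nu(w)$ be the largest $k\le m$ such that $j_1,\dots,j_k$ occur in $w$ in this order from bottom to top, not necessarily consecutively. This is well defined because dependent bricks are never exchanged.

First, $\nu(w)=m$ implies $a_A(w)=\min(|A|,|A^c|)$. Consecutive bricks of the sequence are joined along a shared wire. The $n$ repetitions therefore lie in $n$ connected subgraphs, which are edge-disjoint because they occupy disjoint ranges of heights. A coloring with fewer than $n$ cut edges leaves one of these subgraphs monochromatic. That subgraph meets every wire, so each wire whose terminal has the opposite color contains a cut edge. With (5), this proves the claim.

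Now fix $k<m$ and put $g=\mathbf 1_{\nu=k}$ and $j=j_{k+1}$. Adding a brick can change $g$ only if that brick is $j_k$ or $j_{k+1}$, so $g$ is $j$-local. Moreover $I_j[g^2]=\mathbf 1_{\nu>k}\le1$. By (9), the function $\langle y_{s'},y_s\rangle$ is square integrable on $[0,\infty)^2$. It is also Lipschitz, since $\|y_s\|\le1$ and $\|\dot y_s\|\le K\Delta$. Its diagonal value $\langle\mathbf 1_{\nu=k}\rangle_s$ must therefore tend to zero. Hence $\langle\mathbf 1_{\nu=m}\rangle_t\to1$. QED.

## V. Entanglement of satisfying states

Now let the interactions be projectors with limiting relative ranks $p_i\in(0,1)$. For a set $V$ of interactions, the independence polynomial at negative fugacity is
$$\mathcal Z_V=\sum_{I}\prod_{i\in I}(-p_i),$$
where $I$ runs over the subsets of $V$ with pairwise disjoint supports. We write $\mathcal Z$ when $V$ contains every interaction. *Shearer's region* is the set of $p$ for which all the $\mathcal Z_V$ are positive. We use three known results.

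* Shearer's region is exactly where the sum over heaps of $p^w=\prod_ip_i^{n_i(w)}$ converges, and there $\sum_wp^w=1/\mathcal Z$ [18,19].
* At any finite $N$, if the relative ranks lie in this region, the projector $\Pi_N$ onto $\ker H_N$ satisfies $\operatorname{tr}\Pi_N\ge\mathcal Z$, evaluated at those ranks [20].
* In this region, the projector $\Pi$ onto $\ker H$ has $\tau(\Pi)=\mathcal Z$ and
$$\Pi\,\Omega=\mathcal Z\sum_{w\text{ reduced}}\ \prod_{\text{bricks }i\text{ of }w}\frac{p_i-O^i}{1-p_i}\ \Omega .\tag{19}$$
A heap is reduced if no two of its bricks can be merged, and the product is ordered as in $w$. This is due to Charlesworth and Jekel [19, Theorem A and its proof].

Combined with Theorem 1, these determine the entanglement of the satisfying state $\Pi_N\varphi$.

**Theorem 4.** *For $p$ in Shearer's region, the normalized state proportional to $\Pi_N\varphi$ satisfies*
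$$\frac{S_A}{\log N}\longrightarrow\sigma_A^{\rm sat}(p)=\mathcal Z\sum_wp^w\,a_A(w)\quad\text{in probability.}$$
*If $(1+\delta)p$ also lies in the region, with $\delta>0$, there is an area law,*
$$\sigma_A^{\rm sat}(p)\le\frac1\delta\sum_{i\text{ meets }A\text{ and }A^c}|\partial i| .$$
*If the interactions connect all the qudits, and $p$ tends to a boundary point with $\mathcal Z=0$ and all $p_i>0$, then $\sigma^{\rm sat}_A(p)\to\min(|A|,|A^c|)$.*

We first check that $\mathbf 1_{\{0\}}$ is admissible. The Lipschitz function $h_\epsilon(E)=\max(1-|E|/\epsilon,0)$ satisfies $0\le h_\epsilon(H_N)-\Pi_N\le1$. Hence
$$\limsup_N\mathbb E\operatorname{tr}(h_\epsilon(H_N)-\Pi_N)^2\le\tau(h_\epsilon(H))-\mathcal Z .$$
As $\epsilon\to0$, the right side vanishes and $h_\epsilon(H)\Omega\to\Pi\Omega$. So Theorem 1 applies with $F=\Pi\Omega$.

Each factor in (19) is a centered function of $x_i$ with squared norm $p_i/(1-p_i)=\sum_{k\ge1}p_i^k$. The term indexed by $w$ is supported on the heaps which merge to $w$. Its squared norm is $\mathcal Z^2$ times the sum of $p^{w'}$ over those heaps $w'$. Merging preserves area and $\|F\|^2=\mathcal Z$, so the formula follows.

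Under the law $\mathcal Zp^w$, the mean of $n_i$ is $-p_i\partial_{p_i}\mathcal Z/\mathcal Z$. Replacing $p_i$ alone by $(1+\delta)p_i$ keeps the heap sum convergent. Since $\mathcal Z$ is affine in $p_i$, this gives $\mathcal Z+\delta p_i\partial_{p_i}\mathcal Z>0$. The mean of $n_i$ is thus less than $1/\delta$, and (5) gives the area law.

At the boundary point all $\mathcal Z_V\ge0$. We claim that $\mathcal Z_V>0$ there for every proper subset $V$. Otherwise take a minimal proper $V$ with $\mathcal Z_V=0$. By connectivity, some $i\notin V$ is dependent on a member of $V$. Then
$$\mathcal Z_{V\cup\{i\}}=\mathcal Z_V-p_i\,\mathcal Z_{\{j\in V:\,j\not\sim i\}}<0,$$
a contradiction.

Define $\nu$ as in Sec. IV B, now using all the interactions. A heap with $\nu=k<m$ can be written as $w_kj_k\cdots w_1j_1w_0$, where $w_r$ contains no brick $j_{r+1}$. The total weight $\sum p^w$ of such heaps is at most $\prod_{r=0}^k1/\mathcal Z_{\{i:\,i\ne j_{r+1}\}}$, which stays bounded. Their probability is therefore $O(\mathcal Z)$ and tends to zero. All other heaps have maximal area. QED.

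## VI. Discussion and open questions

At large $N$, a random Hamiltonian of the form (1) turns a product state into a superposition of random tensor networks, one for each heap. The amplitudes depend only on the spectra and the dependency graph, as the correlators of Ref. [1] do. The areas depend on the full interaction graph, so entanglement detects structure which those correlators miss.

Theorem 2 also excludes the logarithmic entanglement growth associated with many-body localization, in this limit and for semicircular bonds. Bounded Haar-rotated on-site terms of any strength only change the constant in (18).

Several questions remain.

1. Is the growth linear on lattices? When the interactions crossing the boundary of $A$ are standard semicircular, (5) and (10) bound $\sigma_A(t)$ above by $2t\sum|\partial i|$, summed over those interactions. This leaves a gap between $\sqrt t$ and $t$.
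2. Which spectra can replace the semicircle in Theorems 2 and 3? Some condition is needed for saturation. For projectors in Shearer's region, the empty heap has time-averaged probability at least $\mathcal Z^2$.
3. For how long does (2) remain accurate at finite $N$? All of our results take $N\to\infty$ first.
4. If the size of a lattice is sent to infinity first, how does $\sigma_A^{\rm sat}$ per unit boundary behave near the Shearer threshold?
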